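\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}

\title{Faster Transformations Between Polynomial Semantics\\ of Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $n$ binary variables can be stored as a circuit for its network, likelihood, generating, or Fourier polynomial. Broadrick, Zhang, and Van den Broeck showed that a circuit of size $s$ in one of these semantics yields a circuit of size $O(sn^2)$ in any other, and the best bound stated since then is $O(sn)$. In this paper, we prove the bound $O(s\log^3 n+rn\log(2s/r))$, where $r\le s$ bounds the number of edges into reused internal nodes. This is always $O(sn)$, it is $o(sn)$ whenever $r=o(s)$, and it is nearly linear for formulas. Decomposability is not assumed. For arbitrary circuits we also obtain size $(n+1)s+O(n^2)$ with only $O(\log n)$ additional depth, and we prove that every black-box transformation needs $n$ copies of the circuit. Finally, we show that saving a power of $n$ in the time to transform arbitrary circuits would refute the $k$-Cycle Hypothesis.
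\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic model is most useful when its marginals can be computed quickly. Many models with this property, from hidden Markov models to determinantal point processes (DPPs) \citep{dpps}, are small arithmetic circuits for a multilinear polynomial that encodes the distribution \citep{pcs,pgcs}. The encodings in use include the network polynomial \citep{darwiche}, the likelihood polynomial \citep{roth}, the generating polynomial \citep{pgcs}, and the Fourier transform \citep{ccs}. \citet{semantics} proved that a circuit of size $s$ for any of them, over $n$ binary variables, can be rewritten as a circuit of size $O(sn^2)$ for any other. We ask how much of this increase is needed.

The expensive step is the removal of divisions by the method of \citet{strassen}. \citet[Remark~8.2]{demystified}, who found the transformation from generating to network polynomials independently, obtain size $O(sn\log n\log\log n)$ from fast polynomial multiplication and remark, without details, that interpolation gives $O(sn)$. The bound $O(sn)$ is also stated by \citet[Lemma~4.4]{limits}, and it matches the cost of one marginal query in the algorithm of \citet{harviainen}. We therefore take $O(sn)$ as the bound to beat. Nearly linear size is known for structured decomposable circuits, where the task amounts to smoothing \citep{smoothing}.

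We begin in Section~\ref{sec:interpolation} with an identity that expresses the network polynomial through $n+1$ evaluations of the given circuit at polynomial arguments. It gives size $(n+1)s+O(n^2)$ and adds $O(\log n)$ to the depth.

Our main result, in Section~\ref{sec:shared}, goes below $sn$. The factor $n$ has to be paid only where the circuit reuses an intermediate result: if at most $r$ edges lead to reused internal nodes, then size
\[
O\bigl(s\log^3 n+rn\log(2s/r)\bigr)
\]
suffices. For formulas the overhead falls from $n$ to $\log^3 n$. The circuit may have negative weights, and its internal nodes need not compute multilinear polynomials. Figure~\ref{fig:main} summarizes the transformations.

\begin{figure}[t]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,inner sep=6pt}]
\node[box] (N) at (0,2) {$p(x,\bar x),\ \hat p(x,\bar x)$};
\node[box] (L) at (-3.5,0) {$p(x),\ p_{-1,1}(x)$};
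\node[box] (G) at (3.5,0) {$g(x),\ \hat p(x)$};
\draw[->,dashed] (N) to[bend right=12] (L);
\draw[->,dashed] (N) to[bend left=12] (G);
\draw[->,thick] (L) to[bend right=12] (N);
\draw[->,thick] (G) to[bend left=12] (N);
\draw[<->,thick] (L) -- (G);
\end{tikzpicture}
\caption{The six semantics form three families. Moving within a box or along a dashed arrow adds $O(n)$ edges. The solid arrows had size $O(sn^2)$ in \citet{semantics} and $O(sn)$ in later work. Here they have size $(n+1)s+O(n^2)$ (Theorem~\ref{thm:copies}) and $O(s\log^3n+rn\log(2s/r))$ (Theorem~\ref{thm:main}).}
\label{fig:main}
\end{figure}

When $r$ is a constant fraction of $s$, our bounds still have order $sn$, and we do not prove that circuits of this size are necessary. We give two obstacles to doing better. Section~\ref{sec:blackbox} shows unconditionally that a transformation which only evaluates the given circuit, even on power series, must pay for $n$ copies of it. Thus our $n+1$ copies are optimal to within one, and our main bound is out of reach of such methods. Section~\ref{sec:time} concerns the running time of algorithms that may inspect the circuit freely, and reduces cycle detection in sparse graphs to the transformation problem.

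\section{Background}\label{sec:background}

Let $\Pr$ be a distribution on $\{0,1\}^n$. For $S\subseteq[n]=\{1,\dots,n\}$, let $\bm x_S$ be the indicator vector of $S$. Operations on tuples such as $x=(x_1,\dots,x_n)$ act coordinatewise. A polynomial is \emph{multilinear} if no variable has exponent above one. Logarithms have base two, and $\tO$ hides polylogarithmic factors.

\begin{definition}
A \emph{circuit} is a rooted directed acyclic graph whose leaves are variables or real constants and whose other nodes compute products or weighted sums of their children. Its \emph{size} is its number of edges. An edge is \emph{shared} if it leads to a non-leaf node with at least two incoming edges. A \emph{formula} is a circuit without shared edges.
\end{definition}

Circuits have no division nodes, and they must compute their target as a formal polynomial. Throughout, $s$ is an upper bound on the size and $r$ is an upper bound on the number of shared edges, with $s\ge n\ge2$ and $1\le r\le s$. We sometimes use complex weights. They can be removed at the cost of a constant factor by making all products binary and tracking real and imaginary parts.

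We use the following standard facts \citep[Chapters~8--10]{mca}. Let $R$ be a commutative $\C$-algebra and let $b\ge2$ be a power of two. For polynomials in $R[t]$ of degree $O(b)$, given by their coefficients, each of the following takes $O(b\log b)$ additions and multiplications in $R$:
\begin{enumerate}
\item multiplication;
\item division with remainder by a monic polynomial;
\item evaluation at all solutions of $t^b=c$, for a fixed nonzero $c\in\C$.
\end{enumerate}
A product of $b$ linear polynomials takes $O(b\log^2b)$ operations. None of these algorithms divides in $R$, so each is a circuit.

\section{Polynomial Semantics}\label{sec:semantics}

We first recall the six polynomials of \citet{semantics} and reduce all transformations among them to one operation. The \emph{network polynomial} is
\[
p(x,\bar x)=\sum_{S\subseteq[n]}\Pr(\bm x_S)\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i .
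\]
The \emph{generating polynomial} is $g(x)=p(x,1)$, and the \emph{likelihood polynomial} is $p(x)=p(x,1-x)$. The version of the latter on $\{-1,1\}^n$ is $p_{-1,1}(x)=p((1-x)/2)$. The \emph{Fourier polynomial} is $\hat p(x)=2^{-n}g(1-2x)$, and its network form is
\[
\hat p(x,\bar x)=\sum_{S\subseteq[n]}\hat p(\bm x_S)\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i=2^{-n}p(\bar x-x,\bar x+x).
\]
The last equality follows by substituting $\hat p(\bm x_S)=2^{-n}\sum_T\Pr(\bm x_T)(-1)^{|S\cap T|}$ and summing over $S$.

For a multilinear polynomial $f=\sum_Sc_S\prod_{i\in S}x_i$, define its \emph{homogenization}
\[
f^h(x,y)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}x_i\prod_{i\notin S}y_i=\Bigl(\prod_{i=1}^ny_i\Bigr)f(x/y).
\]
It is a linear form in each pair $(x_i,y_i)$, and $f^h(x,1)=f(x)$. Writing $p^h$ for the homogenization of the likelihood polynomial, we have
\begin{equation}\label{eq:gp}
p(x)=g^h(x,1-x),\qquad g(x)=p^h(x,1+x).
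\end{equation}

\begin{proposition}\label{prop:linear}
Each transformation within a box or along a dashed arrow of Figure~\ref{fig:main} needs only $O(n)$ additional edges and $O(1)$ additional depth. The same holds for transforming a circuit for $f^h$ into one for any of the six polynomials, where $f$ is any of $g(x)$, $\hat p(x)$, $p(x)$, $p_{-1,1}(x)$.
\end{proposition}

\begin{proof}
Up to a scalar factor, the two members of a box differ by an invertible affine substitution, and every one of the six polynomials is an affine substitution of $p(x,\bar x)$. These substitutions use one sum node of constant size per variable. Each of the four polynomials $f$ has the form $p(\alpha x+\beta,\gamma x+\delta)$ with scalars satisfying $\alpha\delta\ne\beta\gamma$. Hence $f^h(x,y)=p(\alpha x+\beta y,\gamma x+\delta y)$, and inverting this substitution recovers $p(x,\bar x)$.
\end{proof}

It remains to compute $f^h$ from a circuit for $f$.

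\section{Interpolation Without Division}\label{sec:interpolation}

Interpolation in an auxiliary variable is a standard tool, usually credited to Ben-Or \citep[see][]{nw}. When division is available, it lets one evaluate an expression like $f^h$ at a given numerical point even if some $y_i$ is zero \citep[see, e.g.,][Observation~2.4]{rod}. In a circuit, however, the arguments of $f$ must be polynomials. Replacing each $1/y_i$ by a power series truncated at degree $n$ achieves this, but produces degree about $n^2$ in the auxiliary variable. We instead choose a line through $(x,y)$ on which, at each interpolation point, every denominator divides its numerator.

Let $Z$ be a set of at least $n+1$ nonzero complex numbers. Let $w_\zeta$, for $\zeta\in Z$, be the Lagrange weights, so that $P(0)=\sum_\zeta w_\zeta P(\zeta)$ whenever $\deg P<|Z|$. Define univariate polynomials $q$ and $q_\zeta$ by
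\[
1-u\,q(u)=\prod_{\eta\in Z}(1-u/\eta),\qquad
1-u\,q_\zeta(u)=\prod_{\eta\in Z\setminus\{\zeta\}}(1-u/\eta).
\]
Expanding $1-uq=(1-u/\zeta)(1-uq_\zeta)$ gives
\begin{equation}\label{eq:divides}
1-\zeta q(u)=(u-\zeta)\,q_\zeta(u).
\end{equation}

\begin{lemma}\label{lem:identity}
For every multilinear polynomial $f$ in $n$ variables,
\begin{equation}\label{eq:identity}
f^h(x,y)=\sum_{\zeta\in Z}w_\zeta\Bigl(\prod_{i=1}^n(y_i-\zeta)\Bigr)f\bigl(x_1q_\zeta(y_1),\dots,x_nq_\zeta(y_n)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $P(t)$ be $f^h$ evaluated at the pairs $\bigl(x_i(1-tq(y_i)),\,y_i-t\bigr)$. Then $P$ has degree at most $n$ in $t$, and $P(0)=f^h(x,y)$. By~\eqref{eq:divides}, the $i$th pair at $t=\zeta$ is $(y_i-\zeta)\cdot(x_iq_\zeta(y_i),1)$. Since $f^h$ is linear in each pair, the term of~\eqref{eq:identity} indexed by $\zeta$ equals $w_\zeta P(\zeta)$.
\end{proof}

For an example, take $n=2$ and $Z=\{1,2,3\}$. The weights are $3,-3,1$, and $q_1=(5-u)/6$, $q_2=(4-u)/3$, $q_3=(3-u)/2$. At $x=(1,1)$ and $y=(0,0)$, where $x/y$ is undefined, the identity for $f=g$ reads
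\[
\Pr(1,1)=3g(\tfrac56,\tfrac56)-12g(\tfrac43,\tfrac43)+9g(\tfrac32,\tfrac32).
\]

\begin{theorem}\label{thm:copies}
Let $\Pr$ be a distribution on $n$ binary variables. From a circuit of size $s$ and depth $d$ for one of its six polynomials, one can construct a circuit of size $(n+1)s+O(n^2)$ and depth $d+O(\log n)$ for any other. All new weights are rational.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:linear} it suffices to compute $f^h$ from $f$. Apply Lemma~\ref{lem:identity} with $Z=\{1,\dots,n+1\}$, for which $w_j=(-1)^{j-1}\binom{n+1}{j}$. Given the values $q_j(y_i)$, the right side of~\eqref{eq:identity} uses $n+1$ copies of the circuit, $O(n^2)$ further edges, and constant further depth.

Fix $i$ and put $a\circ a'=a+a'-y_iaa'$. We have $1-y_i(a\circ a')=(1-y_ia)(1-y_ia')$. So $\circ$ is associative and commutative, and $q_j(y_i)$ is the $\circ$-product of the constants $1/k$ over $k\in Z\setminus\{j\}$. Place all $n+1$ constants at the leaves of a balanced binary tree. An upward pass computes the $\circ$-product of the leaves inside each subtree, and a downward pass then computes that of the leaves outside it. This gives every $q_j(y_i)$ with $O(n)$ edges for each $i$ and depth $O(\log n)$.
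\end{proof}

\section{Shared Edges}\label{sec:shared}

So far we have treated the evaluations of $f$ in~\eqref{eq:identity} separately. Their arguments all come from the same rational functions of $\zeta$, so much of the work can be done once for all of them. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\Pr$ be a distribution on $n$ binary variables. From a circuit of size $s$ with at most $r$ shared edges for one of its six polynomials, one can construct a circuit of size
\[
O\bigl(s\log^3n+rn\log(2s/r)\bigr)
\]
for any other. In particular, a formula of size $s$ yields a circuit of size $O(s\log^3 n)$.
\end{theorem}

We first develop a short representation for the list of values that a node takes in the different copies. We then compute these representations by tree contraction, a technique from parallel expression evaluation \citep{brent,millerreif}.

\subsection{Certified Fractions}

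Let $N$ be the power of two with $n<N\le2n$, and let $Z$ be the set of $N$th roots of unity. Then $w_\zeta=1/N$ and $q(u)=u^{N-1}$. By~\eqref{eq:divides}, the arguments of $f$ in~\eqref{eq:identity} are
\[
a_i(\zeta)=x_iq_\zeta(y_i)=\frac{x_i(\zeta y_i^{N-1}-1)}{\zeta-y_i}.
\]
A small subformula therefore computes a fraction $B(\zeta)/D(\zeta)$ of low degree in $\zeta$. A circuit cannot divide by $D(\zeta)$, which depends on $y$. To avoid that division we store one more polynomial, which certifies that all $N$ quotients are exact. Write $R=\C[x,y]$.

\begin{definition}
Let $D\in R[t]$ be a product of $d\ge0$ factors of the form $t-y_i$, with repetitions allowed. A \emph{certified fraction over $D$} is a pair $(B,H)$ of polynomials in $R[t]$, of degree at most $d$ in $t$, such that
\[
D\ \text{ divides }\ B+(t^N-1)H\ \text{ in } R[t].
\]
Its \emph{value} at $\zeta\in Z$ is $B(\zeta)/D(\zeta)$, which belongs to $R$.
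\end{definition}

A circuit holds a certified fraction by computing the coefficients of $B$, $H$, and $D$ with respect to $t$. Certified fractions over the same $D$ add componentwise, and a constant $c$ is represented over any $D$ by $(cD,0)$. The argument $a_i$ is represented over $t-y_i$ by
\[
B=x_i(ty_i^{N-1}-1),\qquad H=-x_i,
\]
because $B+(t^N-1)H=x_it(y_i^{N-1}-t^{N-1})$.

\begin{lemma}\label{lem:fractions}
Let $b$ be a power of two with $2\le b\le N$.
\begin{enumerate}
\item[(a)] Given certified fractions over $D_1$ and $D_2$ with $\deg D_1D_2\le b$, we can compute a certified fraction over $D_1D_2$ for the product of their values with $O(b\log b\log N)$ edges.
\item[(b)] Given a certified fraction over $D$ with $\deg D\le b$, we can compute all $N$ of its values with $O(N\log b)$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $M=t^N-1$. The monic polynomial $D_1D_2$ divides
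\[
(B_1+MH_1)(B_2+MH_2)=B_1B_2+M\,(B_1H_2+H_1B_2+MH_1H_2).
\]
Take $B=B_1B_2$, and take $H$ to be the remainder of the last parenthesis modulo $D_1D_2$. The remainder of $M$ is found by $\log N$ modular squarings. In total we use $O(\log N)$ operations on polynomials of degree $O(b)$.

(b) We follow the factorization of $t^N-1$ used in the fast Fourier transform. For $\ell=N,N/2,\dots,b$ and every $c$ with $c^{N/\ell}=1$, we compute a polynomial $H_{\ell,c}$ of degree at most $b$ such that $D$ divides $B+(t^\ell-c)H_{\ell,c}$. Start with $H_{N,1}=H$. Since $t^{2\ell}-c^2=(t^\ell-c)(t^\ell+c)$, we may take
\[
H_{\ell,c}=\bigl((t^\ell+c)\,H_{2\ell,c^2}\bigr)\bmod D .
\]
The remainders $t^\ell\bmod D$ are computed once, by repeated squaring from $t^b\bmod D$. There are fewer than $2N/b$ pairs $(\ell,c)$, so all of this takes $O(N/b)$ operations on polynomials of degree $O(b)$.

For each of the $N/b$ choices of $c$ at level $\ell=b$, compute
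\[
G_c=\bigl(B+(t^b-c)H_{b,c}\bigr)/D\in R[t].
\]
This is an exact division by a polynomial that is monic in $t$, so it needs no division in $R$. Also $\deg G_c\le2b$. If $\zeta^b=c$, then $G_c(\zeta)=B(\zeta)/D(\zeta)$. Evaluating $G_c$ at the solutions of $t^b=c$ thus gives $b$ of the required values, and these sets of solutions partition $Z$. The total cost is $O((N/b)\cdot b\log b)$.
\end{proof}

\subsection{Tree Contraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:linear} it suffices to compute the right side of~\eqref{eq:identity}. The powers $y_i^{N-1}$ and the $N$ values of $\prod_i(y_i-t)$ cost $O(n\log^2n)$ edges. It remains to compute $f(a_1(\zeta),\dots,a_n(\zeta))$ for every $\zeta\in Z$.

\medskip\noindent\textbf{Step 1: a forest.}
Give each edge into a leaf its own copy of that leaf. Redirect each shared edge to a new \emph{pointer leaf} that names the former endpoint. We call all other leaves \emph{ordinary}. Replace edge weights by products with constants, split nodes with more than two children, and give nodes with one child a neutral constant as a second child. The result is a forest of at most $r+1$ full binary trees with $O(s)$ nodes. It has at most $s$ variable leaves and at most $r$ pointer leaves. Each pointer names a root, and the references are acyclic.

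Every node $v$ will carry a denominator $D_v$ and a map $\phi_v(z)=\alpha_vz+\beta_v$, where $\alpha_v$ and $\beta_v$ are certified fractions over $D_v$. For a fixed $\zeta$, replace the fractions by their values and define the \emph{output} of $v$ to be $\phi_v(z)$, where $z$ is
\begin{itemize}
\item zero, if $v$ is an ordinary leaf;
\item the output of the named root, if $v$ is a pointer leaf;
\item the sum or product of the outputs of its children, if $v$ is a sum or product node.
\end{itemize}
Initially an ordinary leaf has $\alpha_v=0$, and $\beta_v$ is its constant or, for the variable $x_i$, the fraction $a_i$. Every other node has the identity map. All denominators are $1$, except that $D_v=t-y_i$ at a leaf $x_i$. The root of the original circuit then outputs $f(a_1(\zeta),\dots,a_n(\zeta))$. Call $\deg D_v$ the \emph{load} of $v$. The total load is at most $s$.

\medskip\noindent\textbf{Step 2: contraction.}
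Let $v$ be an ordinary leaf with parent $u$ and sibling $w$. To \emph{rake} $v$, delete $v$ and $u$ and put $w$ in the place of $u$, redirecting any pointers to $u$. Give $w$ the new map
\[
z\mapsto
\begin{cases}
\alpha_u\alpha_w\,z+(\alpha_u\beta_v+\alpha_u\beta_w+\beta_u)&\text{if $u$ is a sum,}\\
\alpha_u\beta_v\alpha_w\,z+(\alpha_u\beta_v\beta_w+\beta_u)&\text{if $u$ is a product.}
\end{cases}
\]
Then $w$ has the former output of $u$. Every term above has at most one factor from each of $u,v,w$. We supply each missing factor as the constant $1$ over the corresponding denominator. Both new coefficients are then certified fractions over $D_uD_vD_w$, which becomes the denominator of $w$. So raking preserves the total load, and it takes a constant number of sums and products of certified fractions.

Let $b$ be the largest power of two not exceeding $\min\{N,2s/r\}$, so that $2\le b\le N$. We proceed in stages $k=1,\dots,\log b$. In stage $k$, as long as some ordinary non-root leaf has a triple $\{u,v,w\}$ of combined load at most $2^k$, we rake it.

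When stage $k$ ends, the triple of every ordinary non-root leaf has load above $2^k$. A node belongs to at most four triples: two as the parent, one as the leaf, and one as the sibling. Hence at most $4s/2^k$ ordinary non-root leaves remain. A rake removes such a leaf and creates none, so stage $k+1$ has at most $4s/2^k$ rakes. Stage $1$ has $O(s)$ rakes. By Lemma~\ref{lem:fractions}(a), all stages together use
\[
\sum_{k=1}^{\log b}O(s/2^k)\cdot O(2^kk\log N)=O(s\log^3n)
\]
edges.

\medskip\noindent\textbf{Step 3: evaluation.}
Every load is now at most $b$. The leaves consist of at most $4s/b$ ordinary non-root leaves, at most $r+1$ roots, and at most $r$ pointers. The choice of $b$ gives $s/b\le\max\{s/N,r\}$. As the trees are full binary, the forest has $O(s/N+r)$ nodes.

Use Lemma~\ref{lem:fractions}(b) to compute all values of every remaining $\alpha_v$ and $\beta_v$. Then evaluate the forest separately at each $\zeta$, with a constant number of edges per node. This costs
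\[
O\bigl((s/N+r)\,N\log b\bigr)=O\bigl(s\log n+rn\log(2s/r)\bigr)
\]
edges, which proves the general bound. For a formula take $r=1$. Since $b\le N\le 2s$, the left side above is then $O(s\log n)$.
\end{proof}

As an application with some sharing, consider a DPP whose marginal kernel is the Gram matrix of $v_1,\dots,v_n\in\R^d$, where $d\le n$. Its generating polynomial is
\[
g(x)=\det\Bigl(I_d+\sum_{i=1}^n(x_i-1)v_iv_i^{\top}\Bigr).
\]
Each matrix entry is one sum node over leaves, and the determinant has a circuit of size $O(d^4)$ \citep{berkowitz}. Thus $s=O(nd^2+d^4)$ and $r=O(d^4)$, and Theorem~\ref{thm:main} gives size $\tO(nd^4)$ in all six semantics. For polylogarithmic $d$ this is nearly linear in $n$, whereas $sn$ is at least quadratic.

\section{Black-Box Transformations}\label{sec:blackbox}

Theorem~\ref{thm:copies} only evaluates the given circuit. So does Strassen's method in its usual form, which runs the circuit over the algebra $\R[t]/(t^{n+1})$. We now show that every method of this kind pays a factor $n$. \citet{spiizer} studies a related query model, and proves that extracting the homogeneous components of a polynomial of degree $d$ takes $d+1$ queries even with divisions. In our problem one query suffices with divisions, so the lower bound must use their absence.

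\begin{definition}
A \emph{template} is a circuit that may also contain \emph{calls} to a polynomial $f$. Each call has a finite-dimensional commutative unital $\R$-algebra with a fixed basis. It reads the coordinates of $n$ elements of the algebra from earlier nodes, and returns the coordinates of the value of $f$ at those elements. The \emph{cost} of a template is the sum of the dimensions over all calls. Its \emph{parameters} are its weights, its constants, and the structure constants of its algebras.
\end{definition}

A plain copy of the circuit is a call over $\R$ and has cost one. Later calls may depend on earlier answers, and the answers may be combined nonlinearly. We state the bound for the two transformations in~\eqref{eq:gp}. By Proposition~\ref{prop:linear}, every solid arrow of Figure~\ref{fig:main} yields one of these two after adding $O(n)$ edges.

\begin{theorem}\label{thm:blackbox}
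Consider templates that compute $p(x)$ from calls to $g(x)$, or $g(x)$ from calls to $p(x)$.
\begin{enumerate}
\item[(a)] A template of any size that is correct for all mixtures of the uniform distribution with a point mass has cost at least $n$.
\item[(b)] For every distribution outside a set of measure zero in the probability simplex, a template with $k$ parameters that is correct for this one distribution has cost at least $(n-\log(k+1))/2$.
\end{enumerate}
\end{theorem}

The full proof is in the Appendix.

\begin{proof}[Proof sketch]
Differentiating the template with respect to $f$ gives a linear identity between the target and the calls. As in the substitution method for tensor rank, we cancel one unit of cost with one variable, using a factor $z_i-\mu_i$ where $\mu_i$ is a polynomial. This factor cannot cancel the target, because $x_i/(1\pm x_i)$ is not a polynomial.
\end{proof}

The distributions in part~(a) have formulas of size $O(n)$. So templates need cost $n$ even on formulas, where Theorem~\ref{thm:main} has overhead $O(\log^3n)$. Part~(b) shows that the cost stays $\Omega(n)$ when $2^{n/2}$ real parameters are tuned to the distribution.

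\section{Construction Time}\label{sec:time}

Could an algorithm that inspects the circuit save a power of $n$ for every $r$? We relate this question to a problem on graphs. The \emph{$k$-Cycle Hypothesis} \citep{ancona}, taken here for randomized algorithms, asserts that for every $\delta>0$ there is a $k$ such that cycles of length $k$ in directed graphs with $m$ edges cannot be detected in time $O(m^{2-\delta})$. Several neighboring hypotheses were recently refuted \citep{avw,fischer}. We know of no refutation of this one, and we state our result as a reduction, which holds in either case.

In this section weights and constants are rationals written in binary. The \emph{formal degree} of a circuit is its degree after every weight and constant is replaced by a new variable. As in \citet[Definition~2.2]{limits}, we require it to stay polynomial, which ensures that the circuit can be evaluated efficiently. Precisely, the output of a \emph{transformation algorithm} must have formal degree polynomial in the bit length and formal degree of its input. Theorem~\ref{thm:copies} gives such an algorithm, running in time $\tO(Ln)$ on inputs of bit length $L\ge n$. A circuit is \emph{decomposable} if the children of each product node have disjoint sets of variables below them.

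\begin{theorem}\label{thm:time}
Let $0<\varepsilon\le1$ and $c\ge1$. Suppose that a randomized transformation algorithm from $g(x)$ to $p(x)$, or from $p(x)$ to $g(x)$, runs in time $O(Ln^{1-\varepsilon}+n^c)$ and succeeds with probability at least $2/3$ on all decomposable circuits with nonnegative weights and constants. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $\tO(m^{2-\varepsilon/c})$.
\end{theorem}

The output circuit may have negative weights and need not be decomposable. The full proof is in the Appendix.

\begin{proof}[Proof sketch]
For any $n$ vertices of a suitably layered graph, we build a circuit of size $O(m)$ that is decomposable if none of them lies on a $k$-cycle. If one of them does, the target expression has a pole and no circuit computes it. We run the algorithm and check its output by an identity test. Eliminating a division and then checking the result is the idea behind the divisibility test of \citet{forbes}.
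\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that a change of polynomial semantics costs $O(s\log^3n+rn\log(2s/r))$ edges, so the factor $n$ in earlier bounds is needed only for shared edges. Arbitrary circuits can be transformed with $n+1$ copies, which is within one of the black-box optimum. Under the $k$-Cycle Hypothesis, the exponent of $n$ in the running time of that transformation is optimal too. Neither lower bound limits the size of the smallest unrestricted circuit in the target semantics. Whether size $o(sn)$ is always attainable remains open.

\appendix
\section{Proofs}\label{app:proofs}

By~\eqref{eq:gp}, both transformations considered here send $f$ to $f^h(x,1+\sigma x)$. We have $\sigma=-1$ when $f$ is a generating polynomial and $\sigma=1$ when $f$ is a likelihood polynomial.

\subsection*{Proof of Theorem~\ref{thm:blackbox}}

Let $\mathcal M$ be the $2^n$-dimensional space of real multilinear polynomials in $z_1,\dots,z_n$.

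\begin{lemma}\label{lem:rank}
Let $\A$ be a commutative unital $\R$-algebra of dimension $\rho\le n$. Let $a\in\A[x]^n$, and let $\lambda:\A[x]\to\R[x]$ be $\R[x]$-linear. Then the linear map $\tau:\mathcal M\to\R[x]$ given by
\[
\tau(\psi)=\psi^h(x,1+\sigma x)-\lambda(\psi(a))
\]
has rank at least $2^{n-2\rho}$. In particular, $\tau\ne0$.
\end{lemma}

\begin{proof}
Extend scalars to $\C$, and extend $\tau$ linearly over $\C[x]$ to multilinear polynomials in $z$ with coefficients in $\C[x]$. The multiplication operators of $\A$ commute, so they are all upper triangular in some basis of $\A\otimes\C$. For $i\le\rho$, let $\mu_i\in\C[x]$ be the $i$th diagonal entry of multiplication by $a_i$. Multiplication by $a_i-\mu_i$ sends the $\C[x]$-span of the first $i$ basis vectors into that of the first $i-1$. Hence $\prod_{i\le\rho}(a_i-\mu_i)=0$.

For $T\subseteq\{\rho+1,\dots,n\}$, put $\psi_T=\prod_{i\le\rho}(z_i-\mu_i)\prod_{i\in T}z_i$. Then $\psi_T(a)=0$, and so
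\[
\tau(\psi_T)=\prod_{i\le\rho}\bigl(x_i-\mu_i(1+\sigma x_i)\bigr)\ \prod_{i\in T}x_i\prod_{i>\rho,\ i\notin T}(1+\sigma x_i).
\]
The factor $x_i-\mu_i(1+\sigma x_i)$ is nonzero, since it equals $-\sigma$ at $x_i=-\sigma$. As $x_i$ and $1+\sigma x_i$ are linearly independent, these $2^{n-\rho}$ polynomials are linearly independent over $\C$. On the other hand, expanding $\psi_T$ shows that they all lie in
\[
\sum_{J\subseteq[\rho]}\Bigl(\prod_{i\in J}\mu_i\Bigr)\operatorname{span}_{\C}\tau(\mathcal M),
\]
which has dimension at most $2^\rho\operatorname{rank}\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Fix a template of cost $\rho$ and a polynomial $f\in\mathcal M$. Let $\A$ be the direct product of the algebras of the calls, so $\dim\A=\rho$. Let $a\in\A[x]^n$ collect the arguments of all calls when the template is run on $f$.

The polynomial at each node depends polynomially on the coefficients of $f$. Differentiate it in a direction $\psi\in\mathcal M$, and denote derivatives by dots. A call with argument $a'$ has derivative
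\[
\psi(a')+\sum_{i=1}^n(\partial_if)(a')\,\dot a'_i .
\]
By induction and the sum and product rules, the derivative at every node is an $\R[x]$-linear combination of the coordinates of $\psi(a)$, with coefficients independent of $\psi$. Write the derivative at the root as $\lambda(\psi(a))$, and define $\tau$ as in Lemma~\ref{lem:rank}. The target is linear in $f$. So if the template is correct along a differentiable curve that starts at $f$ with tangent $\psi$, then $\tau(\psi)=0$.

(a) Let $f$ represent the uniform distribution, and let $f_S$ represent the point mass at $\bm x_S$. The segments from $f$ to $f_S$ give $\tau(f_S-f)=0$ for all $S$. Put $e=(1,\dots,1)$ for generating polynomials and $e=(\frac12,\dots,\frac12)$ for likelihood polynomials. The $f_S$ form a basis of $\mathcal M$, and they and $f$ take the same nonzero value at $e$. So the differences $f_S-f$ span $\{\psi:\psi(e)=0\}$. It follows that $\tau(\psi)=\psi(e)\tau(1)$ for every $\psi$.

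Now replace $\A$ by $\A\times\R$, replace $a$ by $(a,e)$, and replace $\lambda$ by the map $(u,v)\mapsto\lambda(u)+v\,\tau(1)$. The resulting map $\tau$ is zero. Lemma~\ref{lem:rank} forces $\rho+1>n$.

(b) Fix the shape of a template, meaning everything except the values of its $k$ parameters. Suppose that its cost satisfies $\rho<(n-\log(k+1))/2$. Let $\Gamma$ be the set of pairs $(\Pr,\theta)$ such that $\theta\in\R^k$ defines a template of this shape that is correct for $\Pr$. This set is semialgebraic.

We use two standard facts \citep{bcr}. A semialgebraic set of dimension $d$ contains a smooth manifold of dimension $d$. Moreover, any semialgebraic map from it to $\R^k$ has a fiber of dimension at least $d-k$.

Suppose that the projection of $\Gamma$ to the simplex has positive measure. Then $\dim\Gamma\ge2^n-1$, so one choice of $\theta$ is correct on a manifold of distributions of dimension at least $2^n-1-k$. Take $f$ on this manifold. Its tangent space at $f$ lies in $\ker\tau$, so $\operatorname{rank}\tau\le k+1<2^{n-2\rho}$. This contradicts Lemma~\ref{lem:rank}. Each such shape therefore serves only a set of measure zero, and there are countably many shapes.
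\end{proof}

\subsection*{Proof of Theorem~\ref{thm:time}}

\begin{proof}
Take a directed graph with $m\ge2$ edges and no isolated vertices, and put $n=\lceil m^{1/c}\rceil$. Implied constants may depend on $k$, $c$, and the assumed algorithm.

\medskip\noindent\textbf{Step 1: layers.}
We use color-coding \citep{colorcoding}. Color the vertices independently and uniformly with $0,\dots,k-1$, and keep only the edges from a color $j$ to the color $j+1\bmod k$. A given $k$-cycle survives with probability at least $k^{-k}$. In the remaining graph, every closed walk of length $k$ is a $k$-cycle and visits color $0$. Since the coloring can be repeated a constant number of times, it suffices to decide whether a vertex of color $0$ lies on such a walk. Split these vertices into $O(m/n)$ groups of size $n$, padding with isolated vertices.

\medskip\noindent\textbf{Step 2: a circuit for each group.}
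Name the vertices of a group $1,\dots,n$. Let $A_{ij}$ be the number of walks of length $k$ from $i$ to $j$, and put
\[
f(x)=1+\sum_{j=1}^nx_j\sum_{i=1}^nA_{ij}x_i .
\]
Split each vertex $j$ of the group into a source, labeled $x_j$, and a sink. Keep only the vertices on walks of length $k$ from a source to a sink, and let each remaining non-source vertex sum its in-neighbors. Sink $j$ then computes $\sum_iA_{ij}x_i$, and the variables below it are exactly those with $A_{ij}>0$. Multiplying each remaining sink by its $x_j$, summing, and adding $1$ gives a circuit for $f$ of size $O(m)$.

Let $K=f(1,\dots,1)$ if $\sigma=-1$, and let $K=2^nf(\frac12,\dots,\frac12)$ if $\sigma=1$. This is a positive integer of $O(n+\log m)$ bits. The circuit for $f/K$ has nonnegative weights and constants, formal degree $O(1)$, and bit length $\tO(m)$. It can be built in time $\tO(m)$. Define
\[
V=\prod_{i=1}^n(1+\sigma x_i),\qquad \Phi=\frac VK\,f\Bigl(\frac{x}{1+\sigma x}\Bigr).
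\]
If all $A_{ii}$ vanish, the circuit is decomposable and $f/K$ is the generating or likelihood polynomial of a distribution. The algorithm then returns a circuit for $\Phi$ with probability at least $2/3$.

If some $A_{ii}$ is positive, setting all other variables to zero turns $K\Phi$ into
\[
1+\sigma x_i+\frac{A_{ii}x_i^2}{1+\sigma x_i}.
\]
This is not a polynomial, so no circuit computes $\Phi$.

\medskip\noindent\textbf{Step 3: checking the output.}
Run the algorithm on the circuit for $f/K$ and stop it at its time bound, which is $T=\tO(mn^{1-\varepsilon})$ because $n^c=O(m)$. Enlarging $T$ by a logarithmic factor, we may assume that it also bounds the bit length of the output. Reject the run unless the output is a circuit $C$ within the promised formal degree bound $\Delta=m^{O(1)}$. This check takes time $\tO(T)$.

It remains to test whether $C=\Phi$. Let $Q\le2^T$ be the product of the denominators occurring in $C$. When its weights and constants are replaced by variables, $C$ computes a polynomial with nonnegative integer coefficients of sum at most $T^\Delta$. This follows by induction, since a product node adds the formal degrees of its children and a sum node adds one to their maximum. Thus $Q^\Delta C$ has integer coefficients of absolute value at most $T^\Delta2^{2T\Delta}$. Also, $KV\Phi$ is an integer polynomial because $f$ is quadratic. Therefore
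\[
E=KQ^\Delta V\,(C-\Phi)
\]
is an integer polynomial of degree $m^{O(1)}$ whose coefficients have $m^{O(1)}$ bits.

Choose a random prime $\pi\in[m^a,2m^a]$, for a sufficiently large constant $a$, and a random point modulo $\pi$. The run \emph{passes} if $KQV$ is nonzero there and the values of $C$ and $\Phi$ agree. This takes time $\tO(T)$.

The integer $KQ$ has only $m^{O(1)}$ prime divisors, and so does any fixed nonzero coefficient of $E$. The interval contains $\Omega(m^a/\log m)$ primes. A nonzero polynomial of degree $d$ modulo $\pi$ vanishes at a random point with probability at most $d/\pi$ \citep{schwartz}. Applying this to $V$ and $E$ shows that the test errs with probability $O(m^{-2})$, whether or not $C=\Phi$.

Make $O(\log m)$ independent runs for each group, and declare the group free of cycles exactly when one of them passes. By a union bound, all groups are classified correctly with probability $1-o(1)$. The total time is
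\[
O(m/n)\cdot\tO(mn^{1-\varepsilon})=\tO(m^{2-\varepsilon/c}).\qedhere
\]
\end{proof}

\end{document}
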